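\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1.}\ }{\hfill$\Box$\par\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pro}{\Upsilon}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}

\title{\bf Optimal order of the pulse area for state transfer\\ in the bilinear Schr\"odinger equation of a 3D molecule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

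\begin{abstract}
We show that three orthogonal fields, arbitrarily weak and allowed to change sign, steer a rigid polar linear molecule between any two states of angular momentum at most $L$, to any accuracy, with $L^1$ norm at most $CL$. The constant is absolute, while the duration depends on the accuracy and on the amplitude. This order is optimal: up to a constant, prescribing all $(L+1)^2$ amplitudes costs no more than reaching the $L$-th level at all. As a consequence, the Sobolev regularity of a state is characterized by the cost of approximating it from the ground state. We also give upper and lower bounds for simultaneous control.
\end{abstract}

\section{Introduction}

An electric field exerts a torque on a polar molecule, and shaped pulses are routinely used to prepare rotational wave packets (see \cite{KLS}). For a rigid linear molecule, Boscain, Caponigro, and Sigalotti \cite{BCS12} proved that three orthogonal fields of arbitrarily small amplitude can approximately produce any state.

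This paper asks how much field is needed. We measure it by the \emph{pulse area}, that is, the $L^1$ norm of the control. The area bounds the angular momentum given to the molecule, so that reaching the $L$-th level takes an area of order at least $L$. A general state of angular momentum at most $L$, however, has $(L+1)^2$ amplitudes, and the amplitudes within a level cannot be told apart by frequency. One could therefore expect it to be far more expensive than an eigenstate. We prove that it is not.

\subsection{The model}

In normalized units, the wavefunction evolves in the unit sphere $\mathcal S$ of $\HH=L^2(\mathbb S^2,\CC)$ according to
\begin{equation}\label{eq:main}
i\,\partial_t\psi=-\Delta\psi+\big(u_1(t)x_1+u_2(t)x_2+u_3(t)x_3\big)\psi,\qquad x\in\mathbb S^2\subset\RR^3 .
\end{equation}
A control is a function $u\in L^\infty([0,T],\RR^3)$, for some $T>0$. Its area is $\|u\|_1=\int_0^T|u(t)|\,dt$, and $\pro^u$ is the associated propagator at time $T$.

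Let $\HH_\ell$ be the span of the spherical harmonics $Y_\ell^m$, $|m|\le\ell$, on which $-\Delta=\ell(\ell+1)$, and set $\VV_L=\HH_0\oplus\dots\oplus\HH_L$. The orthogonal projections on $\HH_\ell$ and $\VV_L$ are $P_\ell$ and $\Pi_L$. The \emph{Galerkin approximation of order $\Lambda$} is the system on $\VV_\Lambda$ obtained by replacing $x_j$ with $\Pi_\Lambda x_j\Pi_\Lambda$. Its propagator is $\pro^u_\Lambda$. The letter $C$ denotes positive absolute constants, which may change from line to line.

\subsection{The main results}

The first result determines the order of the area needed for state transfer.

\begin{theorem}\label{th:states}
For every $L\ge1$, every $\psi^0,\psi^1\in\mathcal S\cap\VV_L$, and every $\eps,\delta\in(0,1)$, there exist $T\le CL^2(\eps^{-1}+\delta^{-1})$ and a control $u:[0,T]\to[-\delta,\delta]^3$ such that
$$
\|\pro^u\psi^0-\psi^1\|\le\eps\qquad\mbox{and}\qquad\|u\|_1\le CL .
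$$
Conversely, a control steering $Y_0^0$ to within $1/2$ of a unit vector of $\HH_L$ has area at least $L/(2e)$.
\end{theorem}

This gives two-sided bounds for each individual target. For $\psi\in\mathcal S$, define
$$
A_\eps(\psi)=\inf\{\|u\|_1 : \|\pro^uY_0^0-\psi\|\le\eps\},\qquad
L_\eps(\psi)=\min\{L\ge0:\|\psi-\Pi_L\psi\|\le\eps\},
$$
where the duration of $u$ is free. Set also $\|\psi\|_{H^s}^2=\sum_\ell(1+\ell)^{2s}\|P_\ell\psi\|^2\in[1,\infty]$.

\begin{corollary}\label{cor}
For every $\psi\in\mathcal S$ and $\eps\in(0,1)$,
\begin{equation}\label{eq:each}
e^{-1}\big(L_{2\eps}(\psi)-\log(1/\eps)\big)\le A_\eps(\psi)\le C\big(1+L_{\eps/2}(\psi)\big).
\end{equation}
For every $s>0$ there is $C_s>0$ such that, for every $\psi\in\mathcal S$,
\begin{equation}\label{eq:sobolev}
C_s^{-1}\|\psi\|_{H^s}^2\le1+\int_0^1A_\eps(\psi)^{2s}\,\eps\,d\eps\le C_s\|\psi\|_{H^s}^2 .
\end{equation}
\end{corollary}

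The last result concerns simultaneous control. We say that an operator $U$ \emph{realizes $V\in\mathbf U(\VV_L)$ within $\eps$} if $\|U\psi-V\psi\|\le\eps$ for every $\psi\in\mathcal S\cap\VV_L$. Recall that two orthonormal $r$-tuples of $\VV_L$ are related by a product of $r$ complex Householder reflections, hence by some $V\in\mathbf U(\VV_L)$ with $\rank(V-I)\le r$.

\begin{theorem}\label{th:gates}
Let $L\ge1$ and $1\le r\le(L+1)^2$, and consider the operators $V\in\mathbf U(\VV_L)$ with $\rank(V-I)\le r$.
\begin{enumerate}
\item[(i)] For every such $V$ and every $\eps,\delta\in(0,1)$, there exist $T\le CrL^2(r\eps^{-1}+\delta^{-1})$ and $u:[0,T]\to[-\delta,\delta]^3$ with $\|u\|_1\le CrL$ such that both $\pro^u$ and $\pro^u_{4L}$ realize $V$ within $\eps$.
\item[(ii)] For some such $V$, if $\pro^u_{4L}$ realizes $V$ within $1/10$, then $\|u\|_1\ge rL/(C\log^4(L+1))$.
\item[(iii)] For some such $V$, if $\pro^u$ realizes $V$ within $1/10$, then $\|u\|_1\ge\sqrt r\,L/(C\log^2(L+1))$.
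\end{enumerate}
\end{theorem}

In particular every unitary operator of $\VV_L$ costs $O(L^3)$, and this is optimal up to logarithms in the Galerkin approximation of order $4L$. For \eqref{eq:main} itself we do not close the gap between $\sqrt r$ and $r$. Note also that our controls take both signs, whereas those of \cite{BCS12} are nonnegative. We claim no upper bound for nonnegative controls, and we have not tried to optimize the constants, which are large.

Two obstacles stand in the way of a linear bound. The first is that the transitions between $\HH_{\ell-1}$ and $\HH_\ell$ share one frequency, and neighboring ones have coupling constants differing by about $1/\ell$. Resolving these constants calls for an area of order $\ell$, hence $L^2$ if the spectral gaps are treated one after the other. We write the pulses for all the gaps of a dyadic block as square-summable perturbations of a single frequency comb, so that the area of order $\ell$ is paid once per block. This realizes any operator that is diagonal in the spherical harmonics, with area $O(L)$. The second obstacle is that we can afford only a bounded number of such operators. We show that a bounded number, taken about the three axes, is enough to shape all the amplitudes exactly.

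Section~\ref{sec:frame} introduces the averaged system and discusses earlier work. Section~\ref{sec:diag} treats diagonal operators and Section~\ref{sec:states} arbitrary states. The lower bounds and Corollary~\ref{cor} are proved in Section~\ref{sec:lower}.

\section{Averaged framework}\label{sec:frame}

Fix $L\ge1$. For $\ell\ge1$ and $v\in\CC^3$, set $R_\ell(v)=P_\ell\,(v_1x_1+v_2x_2+v_3x_3)\,P_{\ell-1}$.

\begin{definition}
A \emph{pulse} is a family $c=(c_\ell)_{1\le\ell\le4L}$ of vectors of $\CC^3$. We associate with it
$$
H(c)=\sum_\ell\big(R_\ell(c_\ell)+R_\ell(c_\ell)^*\big),\qquad
|c|_*=\frac2\pi\int_0^\pi\Big|\sum_\ell c_\ell e^{-2i\ell t}\Big|\,dt .
$$
\end{definition}

The quantity $|\cdot|_*$ is a norm, and
\begin{equation}\label{eq:norms}
2\max_\ell|c_\ell|\le|c|_*\le2\Big(\sum_\ell|c_\ell|^2\Big)^{1/2}.
\end{equation}

\begin{definition}
The \emph{gate} of a sequence of pulses $c^1,\dots,c^N$ is $e^{-iH(c^N)}\cdots e^{-iH(c^1)}$, and its \emph{cost} is $\sum_j(1+|c^j|_*)$. An operator $V\in\mathbf U(\VV_L)$ \emph{has cost at most $A$} if it is the restriction to $\VV_L$ of the gate of a sequence of cost at most $A$.
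\end{definition}

Costs add under composition. Inversion preserves them, since one can reverse the sequence and change its signs. Conjugation by a rotation of $\mathbb S^2$ preserves them too, since it amounts to rotating every $c_\ell$.

\subsection{Short review of cost estimates}

The closest result is \cite[Theorem~3.1]{BCS14}. It states that a transfer between given finite combinations of spherical harmonics can be achieved with an area bounded independently of the tolerance. The bound comes from the Lie algebra rank condition of \cite{BCS12} and is not quantified. Theorem~\ref{th:states} gives its optimal order for signed controls.

Explicit $L^1$ bounds are known when single transitions can be selected by frequency \cite{BCCS,Cha12}. Such bounds are obtained by paying for one transition after another, and their nonresonance hypotheses fail for \eqref{eq:main}. The minimal area for the transfer between the first two eigenspaces of a planar molecule is studied in \cite{BCCenergy}. For the 3D molecule, pulse areas are computed in \cite{Hong} for a single ladder of states, where degeneracy plays no role. Our lower bound $L/(2e)$ is an instance of the known estimates for tridiagonal couplings \cite{BCCweak}.

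A different line of work studies the control time when the amplitude is unbounded. It includes small-time results on $\mathbb S^2$ and on other homogeneous spaces \cite{CP,Parada}, and time bounds for truncations of the planar rotor \cite{Cha26}. Those results concern duration rather than area.

\subsection{Matrix representations}

Let $e_0=(0,0,1)$ and $e_\pm=\mp(1,\pm i,0)$. With the usual phase convention \cite{Edmonds}, for $|m|\le\ell-1$,
\begin{equation}\label{eq:couplings}
R_\ell(e_0)Y_{\ell-1}^m=\sqrt{\frac{\ell^2-m^2}{4\ell^2-1}}\;Y_\ell^m,\qquad
R_\ell(e_\pm)Y_{\ell-1}^m=\rho_{\ell,\ell\pm m}Y_\ell^{m\pm1},\qquad
\rho_{\ell,k}=\sqrt{\frac{k(k+1)}{4\ell^2-1}} .
\end{equation}
Since $\sqrt{k(k+1)}-\sqrt{k(k-1)}\ge1$, for $1\le k\le2\ell-1$ we have
\begin{equation}\label{eq:gaps}
\rho_{\ell,k}<1,\qquad\rho_{\ell,k}-\rho_{\ell,k-1}\ge\frac1{2\ell},\qquad\rho_{\ell,k}\ge\frac12\ \mbox{ if }k\ge\ell .
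\end{equation}

Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. For $w\in\CC$ and $\theta\in\RR$, set
$$
S(w,\theta)=\exp\big(-i\theta(\operatorname{Re}w\;\sigma_1+\operatorname{Im}w\;\sigma_2)\big).
$$
Suppose that a pulse has $c_\ell=we_\pm$ and vanishes at the indices $\ell-1$ and $\ell+1$. Then its gate acts on each ordered pair $(Y_{\ell-1}^m,Y_\ell^{m\pm1})$ as $S(w,\rho_{\ell,\ell\pm m})$, and it fixes the two remaining harmonics of $\HH_\ell$. The analogous statement holds for $e_0$.

\begin{definition}
Let $\VV_L^0=\HH_1\oplus\dots\oplus\HH_L$. A unit vector $s\in\VV_L^0$ is \emph{$A$-linked} if every operator of $\VV_L$ which acts on $\spann\{Y_0^0,s\}$ as an element of $SU(2)$, and fixes the orthogonal complement, has cost at most $A$.
\end{definition}

For $\ell=1$ each polarization couples a single pair. By the Euler angle decomposition, three pulses give any element of $SU(2)$ on that pair. Hence
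\begin{equation}\label{eq:first}
Y_1^0\mbox{ and }Y_1^1\mbox{ are $C$-linked.}
\end{equation}

\subsection{Interaction framework}

Multiplication by $x_j$ maps $\HH_\ell$ into $\HH_{\ell-1}\oplus\HH_{\ell+1}$. Therefore $y=e^{-it\Delta}\psi$ solves $i\dot y=\Theta(t)y$, where
\begin{equation}\label{eq:inter}
\Theta(t)=\sum_{\ell\ge1}\big(e^{2i\ell t}R_\ell(u(t))+e^{-2i\ell t}R_\ell(u(t))^*\big),\qquad\|\Theta(t)\|\le|u(t)| .
\end{equation}
For the Galerkin approximation of order $\Lambda$ the sum stops at $\ell=\Lambda$. In both cases the propagator is unitary. Iterating Duhamel's formula, we see that it differs from the sum of the terms of order less than $k$ of its Dyson series by an operator of norm at most
\begin{equation}\label{eq:dyson}
\|u\|_1^k/k!\,.
\end{equation}

The next lemma is a standard averaging statement (compare \cite{Cha12}).

\begin{lemma}\label{lem:avg}
Let $V\in\mathbf U(\VV_L)$ have cost at most $A$, and let $\eps,\delta>0$. There exist $T\le\pi A(1+A/\eps+2L/\delta)$ and $u:[0,T]\to[-\delta,\delta]^3$ with $\|u\|_1\le A$ such that $\pro^u$ and $\pro^u_{4L}$ realize $V$ within $\eps$.
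\end{lemma}

\begin{pf}
Let $\eta=\min\{\eps/A,\delta/(2L)\}$. Given a nonzero pulse $c$, set $n=\lceil|c|_*/\eta\rceil$ and
$$
u(t)=\frac2{\pi n}\operatorname{Re}\sum_\ell c_\ell e^{-2i\ell t},\qquad t\in[0,n\pi].
$$
Each period has area at most $|c|_*/n$, and $|u|\le2L\eta\le\delta$ by \eqref{eq:norms}. Moreover $\int_0^\pi\Theta=H(c)/n$ and $e^{i\pi\Delta}=I$. By \eqref{eq:dyson}, the propagator over one period is within $|c|_*^2/(2n^2)$ of $I-iH(c)/n$, and so is $e^{-iH(c)/n}$. Hence $\|\pro^u-e^{-iH(c)}\|\le|c|_*^2/n\le\eta|c|_*$. The same holds for $\pro^u_{4L}$ on $\VV_{4L}$. Concatenating over the sequence gives an error at most $\eta A\le\eps$ in time at most $\pi(A+A/\eta)$.
\end{pf}

\section{Main result on diagonal operators}\label{sec:diag}

\begin{theorem}\label{th:diag}
Every unitary operator of $\VV_L$ which is diagonal in the basis $(Y_\ell^m)$ has cost at most $CL$.
\end{theorem}

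\subsection{Preliminaries}

We need a composite pulse which gives prescribed phases to two-level systems with different couplings, as in ensemble control \cite{LK}. We design it through a pair of polynomials. This method, and the factorization in part (c) below, come from the Shinnar--Le Roux algorithm \cite{SLR} and from quantum signal processing \cite{LYC,Haah}; see \cite{MMLW} for a recent use in control. Choosing a complementary polynomial without zeros in the disc is customary in nonlinear Fourier analysis \cite{AMT}, and part (d) is a weighted analogue of the nonlinear Plancherel identity. What matters for us is that the bound \eqref{eq:small} does not depend on the length of the pulse.

\begin{lemma}\label{lem:composite}
Let $\nu\ge1$ be an integer and $M=10\nu$. Let $0=\theta_0<\theta_1<\dots<\theta_K\le1$ satisfy $\theta_k-\theta_{k-1}\ge1/\nu$, and let $\gamma_1,\dots,\gamma_K$ be real numbers with $|\gamma_k|\le\theta_k/5$. Then there exist $w_1,\dots,w_M\in\CC$ of modulus one such that
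\begin{equation}\label{eq:small}
\sum_{j=1}^M|w_j-1|^2\le1
\end{equation}
and, for $k=1,\dots,K$,
\begin{equation}\label{eq:product}
S(w_M,\theta_k)\cdots S(w_1,\theta_k)\,S(-\overline{w_1},\theta_k)\cdots S(-\overline{w_M},\theta_k)=e^{i\gamma_k\sigma_3}.
\end{equation}
\end{lemma}

\begin{pf}
A unitary change of basis takes $(\sigma_1,\sigma_2,\sigma_3)$ to $(\sigma_3,\sigma_1,\sigma_2)$. We work in this basis. Thus $S(e^{i\phi},\theta)=\exp(-i\theta(\cos\phi\,\sigma_3+\sin\phi\,\sigma_1))$, and the target is $e^{i\gamma_k\sigma_2}$. Let
$$
\mathcal D=\{\zeta\in\CC^K:|\zeta_k|\le\tfrac18\sin\theta_k\mbox{ for all }k\}.
$$
In parts (a)--(d) we associate numbers $w_j$ with each $\zeta\in\mathcal D$. In part (e) we choose $\zeta$.

\smallskip\noindent\emph{(a) Interpolation.}
Let $D=5\nu$ and $F(t)=\sin^2(Dt/2)/(D^2\sin^2(t/2))$. This is an even trigonometric polynomial of degree $D-1$, with $F(0)=1$ and $0\le F(t)\le\min\{1,\pi^2/(Dt)^2\}$ for $|t|\le\pi$. The $2K$ nodes $t_{\pm k}=\pm2\theta_k$ are $2/\nu$-separated modulo $2\pi$, and
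$$
2\sum_{j\ge1}\frac{\pi^2}{(2Dj/\nu)^2}=\frac{\pi^4}{300}<\frac13 .
$$
Hence the matrix $(F(t_k-t_j))$ has an inverse of $\ell^\infty$ operator norm at most $3/2$, and $\sum_jF(t-t_j)\le7/3$ for every $t$.

Let $g$ be the unique linear combination of the functions $F(\cdot-t_j)$ which equals $\zeta_k/(1-e^{2i\theta_k})$ at $t_k$ and the conjugate number at $t_{-k}$. These values have modulus at most $1/16$, so $\|g\|_\infty\le1/4$. By uniqueness $g(-t)=\overline{g(t)}$, that is, $g$ has real Fourier coefficients. The function $q(\theta)=(1-e^{2i\theta})g(2\theta)$ is therefore a real combination of the $e^{ij\theta}$ with $j$ even and $|j|\le M$. It depends continuously on $\zeta$, and
\begin{equation}\label{eq:q}
q(\theta_k)=\zeta_k,\qquad|q(\theta)|\le\tfrac12|\sin\theta|\quad\mbox{for all }\theta .
\end{equation}

\smallskip\noindent\emph{(b) Completion.}
The function $1-|q(t/2)|^2$ is an even, strictly positive trigonometric polynomial of degree at most $M$. By the Fej\'er--Riesz theorem it equals $|h(e^{it})|^2$ for a unique polynomial $h$ of degree at most $M$ with $h(0)>0$ and no zeros in the closed unit disc. By uniqueness $h$ has real coefficients, and thus $h(1)=1$. For $|z|<1$,
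\begin{equation}\label{eq:outer}
\log h(z)=\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{it}+z}{e^{it}-z}\,\log|h(e^{it})|\,dt .
\end{equation}
In particular the coefficients of $h$ depend continuously on $\zeta$. Define
$$
p(\theta)=e^{-iM\theta}h(e^{2i\theta}),\qquad
G(\theta)=\begin{pmatrix}p(\theta)&-\overline{q(\theta)}\\ q(\theta)&\overline{p(\theta)}\end{pmatrix}\in SU(2).
$$

\smallskip\noindent\emph{(c) Factorization.}
Let $\mathcal G_n$ be the set of functions $\Gamma=\sum_j\Gamma_je^{ij\theta}$ with values in $SU(2)$ and $\Gamma(0)=I$, where the matrices $\Gamma_j$ are real and $j\in\{-n,-n+2,\dots,n\}$. Then $G\in\mathcal G_M$ and $\mathcal G_0=\{I\}$.

Let $\Gamma\in\mathcal G_n$ with $n\ge1$. The extreme coefficients in the identities $\det\Gamma=1$ and $\Gamma^*\Gamma=I$ give $\det\Gamma_{\pm n}=0$ and $\Gamma_{-n}^T\Gamma_n=0$. So there is a real orthogonal projection $E$ of rank one with $E\Gamma_n=0$ and $(I-E)\Gamma_{-n}=0$. It follows that
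$$
\big(e^{i\theta}E+e^{-i\theta}(I-E)\big)\Gamma\in\mathcal G_{n-1}.
$$
Since $2E-I=\cos\phi\,\sigma_3+\sin\phi\,\sigma_1$ for some $\phi$, the factor on the left is $S(e^{i\phi},\theta)^{-1}$. By induction there are $w_j=e^{i\phi_j}$ such that
\begin{equation}\label{eq:factor}
G(\theta)=S(w_M,\theta)\cdots S(w_1,\theta)\quad\mbox{for all }\theta .
\end{equation}

\smallskip\noindent\emph{(d) Proof of \eqref{eq:small}.}
Differentiating the upper left entry of \eqref{eq:factor} at $\theta=0$ gives $-iM+2ih'(1)=-i\sum_j\cos\phi_j$. Therefore
$$
\sum_j|w_j-1|^2=2\sum_j(1-\cos\phi_j)=4h'(1).
$$
By \eqref{eq:q}, $0\le-\log|h(e^{it})|\le|q(t/2)|^2\le\frac14\sin^2(t/2)$. Differentiate \eqref{eq:outer} and let $z\to1$ along $(0,1)$. Dominated convergence applies because $|e^{it}-z|^2\ge4z\sin^2(t/2)$, and it yields
$$
h'(1)=\frac1{2\pi}\int_{-\pi}^\pi\frac{-\log|h(e^{it})|}{2\sin^2(t/2)}\,dt\le\frac18 .
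$$

\smallskip\noindent\emph{(e) Choice of $\zeta$.}
The function $p=p_\zeta$ never vanishes, and $|\sin(\gamma_k/2)|\le\theta_k/10\le\frac18\sin\theta_k$. Hence
$$
\zeta\mapsto\Big(-\sin(\gamma_k/2)\,\frac{p_\zeta(\theta_k)}{|p_\zeta(\theta_k)|}\Big)_{1\le k\le K}
$$
maps $\mathcal D$ continuously into itself. By Brouwer's theorem it has a fixed point, which we take as $\zeta$. At $\theta_k$ we then have $|p|=\cos(\gamma_k/2)$, $|p|^2-|q|^2=\cos\gamma_k$, and $2\bar pq=-\sin\gamma_k$. Since $S(-\bar w,\theta)=\sigma_3S(w,\theta)^*\sigma_3$ in the present basis, the product in \eqref{eq:product} equals
$$
G\sigma_3G^*\sigma_3=\begin{pmatrix}|p|^2-|q|^2&-2p\bar q\\2\bar pq&|p|^2-|q|^2\end{pmatrix}
=\begin{pmatrix}\cos\gamma_k&\sin\gamma_k\\-\sin\gamma_k&\cos\gamma_k\end{pmatrix}.
$$
This is $e^{i\gamma_k\sigma_2}$, as required.
\end{pf}

We now prove Theorem~\ref{th:diag} in three steps.

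\subsection{First step: a comb for a block of spectral gaps}

Fix an integer $1\le n\le L$, an index $\ell_0\in\{2n,2n+1\}$, and a sign $\pm$. Consider the block
$$
\mathcal I=\{\ell:n<\ell\le2n,\ \ell\equiv\ell_0\bmod2\}.
$$
Set $\kappa_{\ell_0+2j}=1-|j|/n$ for $|j|<n$, and $\kappa_\ell=0$ for all other $\ell$. The support of $\kappa$ lies in $[2,4L]$ and contains no two consecutive integers. On $\mathcal I$ we have $1/2\le\kappa_\ell\le1$. The modulus of $\sum_\ell\kappa_\ell e^{-2i\ell t}$ is a Fej\'er kernel, with mean one. Hence
\begin{equation}\label{eq:comb}
|(\kappa_\ell e_\pm)_\ell|_*=2\sqrt2 .
\end{equation}

\subsection{Second step: simultaneous control of the block}

We claim that there is a sequence of cost at most $Cn$ whose gate acts as $e^{i\gamma_{\ell,m}\sigma_3}$ on each pair
$$
(Y_{\ell-1}^m,Y_\ell^{m\pm1}),\qquad\ell\in\mathcal I,\quad0\le\pm m\le\ell-1,
$$
and fixes every other spherical harmonic. Here the angles $\gamma_{\ell,m}\in[-\pi,\pi]$ are arbitrary. Since a sequence can be repeated $64$ times, we may assume that $|\gamma_{\ell,m}|\le1/20$.

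For $\ell\in\mathcal I$, apply Lemma~\ref{lem:composite} with $\nu=8n$ and $\theta_k=\kappa_\ell\rho_{\ell,k}$, $1\le k\le2\ell-1$. For $k=\ell\pm m\ge\ell$ take $\gamma_k=\gamma_{\ell,m}$, and for $k<\ell$ take $\gamma_k=0$. The hypotheses hold by \eqref{eq:gaps}; in particular $\theta_k\ge1/4$ for $k\ge\ell$. We obtain numbers $w_{\ell,1},\dots,w_{\ell,M}$, where $M=80n$ does not depend on $\ell$. For $\ell\notin\mathcal I$ set $w_{\ell,j}=1$. Define the pulses
$$
c^j=(\kappa_\ell w_{\ell,j}e_\pm)_\ell,\qquad\tilde c^j=(-\kappa_\ell\overline{w_{\ell,j}}\,e_\pm)_\ell ,
$$
and apply them in the order $\tilde c^M,\dots,\tilde c^1,c^1,\dots,c^M$.

The spaces $\HH_{\ell-1}\oplus\HH_\ell$ with $\kappa_\ell\ne0$ are mutually orthogonal and invariant under all these pulses. If $\ell\in\mathcal I$, the gate acts on this space as claimed, by \eqref{eq:product}. If $\ell\notin\mathcal I$, the two halves of the sequence cancel.

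It remains to bound the cost. Writing $w_{\ell,j}=1+(w_{\ell,j}-1)$ and using \eqref{eq:comb} and \eqref{eq:norms}, we get
$$
|c^j|_*,\ |\tilde c^j|_*\le2\sqrt2+2\sqrt2\Big(\sum_{\ell\in\mathcal I}|w_{\ell,j}-1|^2\Big)^{1/2}.
$$
By the Cauchy--Schwarz inequality and \eqref{eq:small},
$$
\sum_{j=1}^M\Big(\sum_{\ell\in\mathcal I}|w_{\ell,j}-1|^2\Big)^{1/2}\le\sqrt{M\cdot\#\mathcal I}\le9n .
$$
This proves the claim.

\subsection{Third step: control of all the phases}

Draw an arrow from $Y_\ell^m$ to $Y_{\ell+1}^{m+1}$ if $m\ge0$, and to $Y_{\ell+1}^{m-1}$ if $m<0$, for every $\ell\le L$. Each harmonic of $\VV_L$ has one outgoing arrow and at most one incoming arrow. The operator $e^{i\gamma\sigma_3}$ on an arrow multiplies its tail by $e^{i\gamma}$ and its head by $e^{-i\gamma}$. All these operators commute. By induction on $\ell$, we can choose the angles in $[-\pi,\pi]$ so that their product has any prescribed diagonal restriction to $\VV_L$.

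The arrow leaving $Y_0^0$ is handled by the three pulses giving \eqref{eq:first}. All the others are handled by the second step, with $n$ running over the powers of two in $[1,L]$ and with both values of $\ell_0$ and of the sign. The total cost is at most $C+C\sum_{2^j\le L}2^j\le CL$. This proves Theorem~\ref{th:diag}.\hfill$\Box$

\section{Arbitrary states of the 3D molecule}\label{sec:states}

Our aim is now to write any state as a combination, with bounded coefficients, of a bounded number of $CL$-linked vectors. Building a state out of states prepared by diagonal operators is familiar in quantum query complexity (see \cite{Ros}). Here the decomposition has to be exact, and the only changes of basis at our disposal are rotations of the sphere.

\subsection{Change of axis}

We use the following standard facts \cite{Edmonds}. On $\HH_\ell$, the angular momentum operators $J_1,J_2,J_3$ satisfy $J_1^2+J_2^2+J_3^2=\ell(\ell+1)$ and
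$$
J_3Y_\ell^m=mY_\ell^m,\qquad2J_1Y_\ell^m=b_mY_\ell^{m+1}+b_{m-1}Y_\ell^{m-1},\qquad b_m=\sqrt{\ell(\ell+1)-m(m+1)} .
$$
The rotation by $\pi/2$ about the second axis maps $Y_\ell^k$ to a vector $X_\ell^k=\sum_md_{m,k}Y_\ell^m$ with $J_1X_\ell^k=kX_\ell^k$. The Wigner matrix $(d_{m,k})$ is real and orthogonal, and $|d_{m,k}|=|d_{k,m}|=|d_{-m,k}|$.

\begin{lemma}\label{lem:flat}
If $\ell\ge1$, $|k|\le3\ell/4$, and $0\le m\le\ell/4$, then $d_{m,k}^2+d_{m+1,k}^2\ge1/(32\ell)$.
\end{lemma}

\begin{pf}
Write $f_j=d_{j,k}$, with $f_{\ell+1}=0$, so that $b_jf_{j+1}+b_{j-1}f_{j-1}=2kf_j$. Consider the Tur\'an-type quantity
$$
\tau_j=b_j^2(f_j^2+f_{j+1}^2)-2kb_jf_jf_{j+1}.
$$
The recurrence gives
$$
\tau_j=b_j^2f_j^2-b_jb_{j-1}f_{j+1}f_{j-1},\qquad\tau_{j-1}=b_{j-1}^2f_j^2-b_jb_{j-1}f_{j+1}f_{j-1}.
$$
Hence $\tau_{j-1}-\tau_j=2jf_j^2$. As $\tau_\ell=0$ and $f_{-j}^2=f_j^2$, we obtain $\tau_m=\sum_{|j|>m}|j|f_j^2$.

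By symmetry about the first axis, $J_2^2$ and $J_3^2$ have the same mean in the state $X_\ell^k$. So $\sum_jj^2f_j^2=(\ell(\ell+1)-k^2)/2\ge7\ell^2/32$, and
$$
\tau_m\ge\frac1\ell\sum_{|j|>m}j^2f_j^2\ge\frac1\ell\Big(\frac{7\ell^2}{32}-m^2\Big)\ge\frac{5\ell}{32}.
$$
The lemma follows because $\tau_m\le b_m(b_m+|k|)(f_m^2+f_{m+1}^2)\le4\ell^2(f_m^2+f_{m+1}^2)$.
\end{pf}

\subsection{Useful decompositions}

For $i=1,2,3$, let $Q_i$ be the orthogonal projection of $\VV_L^0$ which acts on each $\HH_\ell$ as the spectral projection of $J_i$ on $[-3\ell/4,3\ell/4]$. Then
\begin{equation}\label{eq:three}
Q_1+Q_2+Q_3\ge\tfrac13I .
\end{equation}
Indeed, on $\HH_1$ we have $I-Q_i=J_i^2$, so the sum equals $I$. For $\ell\ge2$ we have $I-Q_i\le\frac{16}{9\ell^2}J_i^2$, whence $\sum_i(I-Q_i)\le\frac{16(\ell+1)}{9\ell}\le\frac83$.

The choice of signs in the next proof is Nazarov's argument \cite{Naz}, inspired by Bang's lemma, for the theorem of de Leeuw, Kahane, and Katznelson on bounded functions with large Fourier coefficients. Lemma~\ref{lem:flat} allows us to run it for the Wigner matrix.

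\begin{lemma}\label{lem:nazarov}
Let $1\le\ell\le L$ and let $\chi\in\HH_\ell$ be a unit vector with $Q_3\chi=\chi$. Then
$$
\chi=C_1\,FG\,(Y_\ell^0+iY_\ell^1),
$$
where $C_1$ is an absolute constant and $F$, $G$ are operators of norm at most one, diagonal in the bases $(Y_\ell^m)_m$ and $(X_\ell^k)_k$ respectively.
\end{lemma}

\begin{pf}
If $\ell=1$, then $\chi$ is a multiple of $Y_1^0$ and we can take $G=I$. Let $\ell\ge2$ and $\mathcal K=\{0,\dots,\lfloor\ell/4\rfloor+1\}$. Then $\#\mathcal K\le\ell$ and $\max\mathcal K\le3\ell/4$. Lemma~\ref{lem:flat} and the symmetry $|d_{m,k}|=|d_{k,m}|$ give
\begin{equation}\label{eq:l1}
\Big(\sum_{k\in\mathcal K}|d_{m,k}|\Big)^2\ge\Big(\frac12\cdot\frac\ell4\cdot\frac1{\sqrt{32\ell}}\Big)^2=\frac\ell{2048}\qquad\mbox{for }|m|\le3\ell/4 .
\end{equation}

Write $\chi=\sum_m\chi_mY_\ell^m$. For signs $\omega_m\in\{-1,1\}$, set $f_\omega(k)=\sqrt\ell\,\sum_m\omega_m|\chi_m|d_{m,k}$. By orthogonality, $\sum_{k\in\mathcal K}f_\omega(k)^2\le\ell$. Let $\Phi$ be a primitive of $\arctan$. Choose $\omega$ maximizing $\sum_{k\in\mathcal K}\Phi(f_\omega(k))$, put $f=f_\omega$, and define
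$$
\xi=\frac1{\sqrt\ell}\sum_{k\in\mathcal K}\arctan(f(k))\,X_\ell^k .
$$

Fix $m$ with $\chi_m\ne0$, so that $|m|\le3\ell/4$. Reversing $\omega_m$ replaces $f(k)$ by $\tilde f(k)=f(k)-2\sqrt\ell\,\omega_m|\chi_m|d_{m,k}$. By maximality and Taylor's formula,
$$
0\ge-2\ell\,\omega_m|\chi_m|\,\langle Y_\ell^m,\xi\rangle+2\ell\,|\chi_m|^2\sum_{k\in\mathcal K}\frac{d_{m,k}^2}{1+z_k^2},
$$
where $z_k$ lies between $f(k)$ and $\tilde f(k)$. Since $z_k^2\le f(k)^2+\tilde f(k)^2$, we have $\sum_{k\in\mathcal K}(1+z_k^2)\le3\ell$. The Cauchy--Schwarz inequality and \eqref{eq:l1} now give
$$
|\langle Y_\ell^m,\xi\rangle|\ge|\chi_m|\,\frac{\big(\sum_{k\in\mathcal K}|d_{m,k}|\big)^2}{3\ell}\ge\frac{|\chi_m|}{6144}.
$$
Hence $\chi=6144\,F\xi$, with $F$ as in the statement.

For $k\in\mathcal K$, the coordinate of $Y_\ell^0+iY_\ell^1$ along $X_\ell^k$ is $d_{0,k}+id_{1,k}$. By Lemma~\ref{lem:flat} its modulus is at least $(32\ell)^{-1/2}$. The corresponding coordinate of $\xi$ has modulus at most $\frac\pi2\ell^{-1/2}$. Hence $\xi=9\,G(Y_\ell^0+iY_\ell^1)$, with $G$ as in the statement.
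\end{pf}

\subsection{Controllability result}

The upper bounds of the introduction follow from the next proposition.

\begin{proposition}\label{prop:prepare}
For every $\varphi\in\mathcal S\cap\VV_L$ there exists $W_\varphi\in\mathbf U(\VV_L)$, of cost at most $CL$, such that $W_\varphi Y_0^0=\varphi$.
\end{proposition}

Its proof rests on the decomposition announced above.

\begin{lemma}\label{lem:decomp}
Every unit vector $\psi\in\VV_L^0$ can be written as $\psi=\sum_{j=1}^{24}\beta_js_j$, where each $s_j$ is $CL$-linked and $\sum_j|\beta_j|\le B$ for an absolute constant $B$.
\end{lemma}

\begin{pf}[Proof of Lemma~\ref{lem:decomp}]
Suppose that $s$ is $A$-linked. By conjugation, so is its image under any rotation. For the same reason, if $V$ fixes $Y_0^0$ and has cost at most $A'$, then $Vs$ is $(A+2A')$-linked.

Let $\mu\in\{0,1\}$, and let $\alpha_1,\dots,\alpha_L\ge0$ satisfy $\sum_\ell\alpha_\ell^2=1$. We first show that $s^\mu=\sum_\ell\alpha_\ell Y_\ell^\mu$ is $CL$-linked. For $\ell\ge2$, the coupling of $Y_{\ell-1}^\mu$ and $Y_\ell^\mu$ in \eqref{eq:couplings} is at least $1/\sqrt5$. So a pulse whose only entry is $c_\ell=ite_0$, with $0\le t\le\pi\sqrt5/2$, maps $Y_{\ell-1}^\mu$ to $\cos\vartheta\,Y_{\ell-1}^\mu+\sin\vartheta\,Y_\ell^\mu$ for any chosen $\vartheta\in[0,\pi/2]$. It fixes the levels other than $\ell-1$ and $\ell$. Applying such pulses for $\ell=2,\dots,L$, we map $Y_1^\mu$ to $s^\mu$ at cost at most $CL$, while preserving $\VV_L$ and fixing $Y_0^0$. The assertion follows from \eqref{eq:first}.

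Next, let $\chi$ be a unit vector in the range of $Q_3$, and take $\alpha_\ell=\|P_\ell\chi\|$. Applying Lemma~\ref{lem:nazarov} in each level, we get $\chi=C_1FG(s^0+is^1)$, where $F$ and $G$ are contractions of $\VV_L^0$, diagonal in $(Y_\ell^m)$ and $(X_\ell^k)$ respectively. Every point of the unit disc is the midpoint of two points of the unit circle. Thus $F=(F_1+F_2)/2$ and $G=(G_1+G_2)/2$, with $F_j$ and $G_j$ unitary and diagonal in the same bases. Extend them so that they fix $Y_0^0$. By Theorem~\ref{th:diag} and rotation invariance, they have cost at most $CL$. Hence $\chi$ is a combination of the eight $CL$-linked vectors $F_jG_{j'}s^\mu$, with coefficients of modulus $C_1/4$. By rotation, the same holds for unit vectors in the ranges of $Q_1$ and $Q_2$.

Finally, by \eqref{eq:three}, $\psi=Q_1\psi'+Q_2\psi'+Q_3\psi'$ for some $\psi'$ with $\|\psi'\|\le3$. This gives the lemma with $B=18C_1$.
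\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:prepare}]
Write $\varphi=e^{i\alpha}(\cos\vartheta\,Y_0^0+i\sin\vartheta\,\psi)$, with $\alpha,\vartheta$ real and $\psi$ a unit vector of $\VV_L^0$. Decompose $\psi$ as in Lemma~\ref{lem:decomp}.

For $v$ in the unit ball of $\VV_L^0$, set $\hat v=(1-\|v\|^2)^{1/2}Y_0^0+v$. Suppose that $v$ and $v'$ lie in this ball and differ by a multiple of $s_j$. Then the unit vectors $\hat v$ and $\hat v'$ have the same component orthogonal to $\spann\{Y_0^0,s_j\}$. Since $SU(2)$ is transitive on the spheres of $\CC^2$, an operator of cost at most $CL$ maps $\hat v$ to $\hat v'$.

Let $n=\lceil4B\rceil$. Starting from $v=0$, add successively the $24$ vectors $\beta_js_j/(\sqrt2\,n)$, and do this $n$ times. The path ends at $\psi/\sqrt2$ and stays in the ball of radius $1/\sqrt2+1/4<1$. It has a bounded number of steps. So there is an operator $W$ of cost at most $CL$ with $WY_0^0=(Y_0^0+\psi)/\sqrt2$. Then
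$$
We^{2i\vartheta P_0}W^{-1}Y_0^0=Y_0^0+\frac{e^{2i\vartheta}-1}2\,(Y_0^0+\psi)=e^{i\vartheta}(\cos\vartheta\,Y_0^0+i\sin\vartheta\,\psi).
$$
We can thus take $W_\varphi=We^{2i\vartheta P_0}W^{-1}e^{i(\alpha-\vartheta)P_0}$, which has cost at most $CL$ by Theorem~\ref{th:diag}.
\end{pf}

\begin{pf}[Proof of the upper bounds in Theorems~\ref{th:states} and~\ref{th:gates}]
For Theorem~\ref{th:states}, apply Lemma~\ref{lem:avg} to $W_{\psi^1}W_{\psi^0}^{-1}$. For Theorem~\ref{th:gates}(i), we pass from states to operators as in \cite{Knill}. By the spectral theorem, $V$ is a product of at most $r$ operators $W_\varphi e^{i\alpha P_0}W_\varphi^{-1}$, where $V\varphi=e^{i\alpha}\varphi$. So $V$ has cost at most $CrL$, and Lemma~\ref{lem:avg} applies.
\end{pf}

\section{Lower bounds}\label{sec:lower}

In this section the amplitude and the duration of the controls are arbitrary.

\subsection{Propagation of angular momentum}

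By \eqref{eq:inter}, the term of order $j$ of the Dyson series maps $\VV_L$ into $\VV_{L+j}$. If $L+j\le\Lambda$, it coincides on $\VV_L$ with the corresponding term for the Galerkin approximation of order $\Lambda$. Hence, by \eqref{eq:dyson}, if $\|u\|_1\le a$ and $k\ge1$, then
\begin{equation}\label{eq:tail}
\|(I-\Pi_{k-1})\pro^uY_0^0\|\le\frac{a^k}{k!}\le\Big(\frac{ea}k\Big)^k,\qquad
\|(\pro^u-\pro^u_{L+k-1})\Pi_L\|\le2\Big(\frac{ea}k\Big)^k .
\end{equation}
The first estimate also holds for every Galerkin propagator. With $k=L$, it shows that steering $Y_0^0$ to within $1/2$ of a unit vector of $\HH_L$ requires $(ea/L)^L\ge1/2$. Thus $a\ge L/(2e)$, which completes the proof of Theorem~\ref{th:states}.

\medskip
\begin{pf}[Proof of Corollary~\ref{cor}]
Let $k=L_{2\eps}(\psi)$; for the lower bound we may assume that $k\ge1$. Then $\|\psi-\Pi_{k-1}\psi\|>2\eps$. If a control of area $a$ steers $Y_0^0$ to within $\eps$ of $\psi$, then \eqref{eq:tail} gives $(ea/k)^k\ge\eps$. Therefore $ea\ge k\eps^{1/k}\ge k-\log(1/\eps)$.

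For the upper bound, let $L=1+L_{\eps/2}(\psi)$. The vector $\Pi_L\psi/\|\Pi_L\psi\|$ is within $\eps/\sqrt2$ of $\psi$, and Theorem~\ref{th:states} applies to it with tolerance $\eps/4$. This proves \eqref{eq:each}.

For $\ell\ge1$, we have $L_\eps(\psi)=\ell$ exactly when $\|\psi-\Pi_\ell\psi\|\le\eps<\|\psi-\Pi_{\ell-1}\psi\|$. Consequently
$$
\int_0^\infty L_\eps(\psi)^{2s}\,2\eps\,d\eps=\sum_{\ell\ge1}\ell^{2s}\|P_\ell\psi\|^2 .
$$
Together with \eqref{eq:each} and the finiteness of $\int_0^1\log^{2s}(1/\eps)\,\eps\,d\eps$, this gives \eqref{eq:sobolev}.
\end{pf}

\subsection{Counting propagators}

The remaining bounds follow from a metric entropy estimate. Entropy was used to obstruct exact controllability in \cite{NN}.

\begin{lemma}\label{lem:entropy}
Let $a>0$ and $\Lambda\ge1$. The set $\{\pro^u_\Lambda:\|u\|_1\le a\}$ is covered by at most $\exp\big(C(1+a)\Lambda\log^4(2+a)\big)$ sets of diameter at most $1/10$ in operator norm.
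\end{lemma}

\begin{pf}
Let $n=\lceil a\rceil$, and let $k$ be the least integer with $(k+1)!\ge40n$. Then $k\le C\log(2+a)$. Let $\mathcal E_k$ be the complex span of the operators
$$
P_{\ell_j}x_{i_j}P_{\ell_{j-1}}\cdots x_{i_1}P_{\ell_0},\qquad0\le j\le k,\quad\ell_0,\dots,\ell_j\le\Lambda .
$$
Such an operator vanishes unless $|\ell_j-\ell_0|\le k$. It lies in the image of an $SO(3)$-equivariant map from $(\CC^3)^{\otimes j}$ to $\operatorname{Hom}(\HH_{\ell_0},\HH_{\ell_j})$. By the Clebsch--Gordan rule, the first space contains only spins at most $k$, and the second contains each spin at most once. Hence
$$
\dim\mathcal E_k\le(\Lambda+1)(2k+1)(k+1)^2 .
$$
Fix a $1/(40n)$-net of the ball of radius $2$ of $\mathcal E_k$ with at most $(161n)^{2\dim\mathcal E_k}$ points.

Cut a control of area at most $a$ into $n$ pieces of area at most one. By \eqref{eq:dyson}, the propagator of each piece is within $1/(40n)$ of an element of $\mathcal E_k$, hence within $1/(20n)$ of a point of the net. If two controls give the same $n$ points, their propagators are products of $n$ unitary factors differing by at most $1/(10n)$ each. They are therefore within $1/10$ of each other. There are at most $(161n)^{2n\dim\mathcal E_k}$ choices of the $n$ points.
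\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:gates}(ii) and (iii)]
A maximal $1/2$-separated subset of the unit sphere of $\CC^D$ has at least $2^D$ points. Indeed, the cones over the caps of radius $1/2$ centered at these points cover the unit ball, and each lies in a ball of radius $4/7$.

Let $N=(L+1)^2$. Build orthonormal $r$-tuples of $\VV_L$ by choosing each vector in such a subset of the orthogonal complement of the previous ones, the first subset containing $Y_L^0$. This gives at least $2^{rN/2}$ tuples. Each is the image of a fixed $r$-tuple, starting with $Y_0^0$, under some $V$ with $\rank(V-I)\le r$. We obtain a finite family of at least $2^{rN/2}$ such operators, at mutual distance at least $1/2$. One of them maps $Y_0^0$ to $Y_L^0$.

Suppose that every member of the family is realized within $1/10$ with area at most $a$, by $\pro^u_{4L}$ in case (ii) and by $\pro^u$ in case (iii). Then $a\ge L/(2e)$. In case (ii) take $\Lambda=4L$. In case (iii) take $\Lambda=L+\lceil6a\rceil+4\le Ca$, so that $\|(\pro^u-\pro^u_\Lambda)\Pi_L\|\le1/32$ by \eqref{eq:tail}. Since $2(\frac1{10}+\frac1{32})+\frac1{10}<\frac12$, the propagators $\pro^u_\Lambda$ associated with two different members cannot lie in the same set of Lemma~\ref{lem:entropy}. Hence
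$$
rL^2\le Ca\Lambda\log^4(2+a).
$$
If $a\ge rL$ there is nothing to prove. Otherwise $\log(2+a)\le C\log(L+1)$, and the two choices of $\Lambda$ give the two stated lower bounds for $a$. As the family is finite, in each case the bound holds for one of its members.
\end{pf}

\begin{remark}\rm
The linear bound of Theorem~\ref{th:states} fails on spheres of higher dimension. Consider \eqref{eq:main} on $\mathbb S^d$, with $d\ge3$ fixed and the $d+1$ coordinates as control potentials. Each $x_j$ still couples only adjacent levels, so \eqref{eq:tail} remains true. Counting the generators of $\mathcal E_k$ gives $\dim\mathcal E_k\le(\Lambda+1)(2d+2)^{k+1}$. This is $\Lambda a^{o(1)}$ as $a\to\infty$, because the integer $k$ in Lemma~\ref{lem:entropy} is $o(\log a)$. Since $\dim\VV_L$ is now of order $L^d$, the proof of (iii) with $r=1$ gives $L^d\le a^{2+o(1)}$. Thus some unit vector of $\VV_L$ requires area at least $L^{d/2-o(1)}$ to be reached within $1/10$ from the ground state.
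\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AMT} M.~Alexis, G.~Mnatsakanyan, and C.~Thiele. Quantum signal processing and nonlinear Fourier analysis. \emph{Rev. Mat. Complut.}, 37, 2024.

\bibitem{BCCS} U.~Boscain, M.~Caponigro, T.~Chambrion, and M.~Sigalotti. A weak spectral condition for the controllability of the bilinear Schr\"odinger equation with application to the control of a rotating planar molecule. \emph{Comm. Math. Phys.}, 311, 2012.

\bibitem{BCS12} U.~Boscain, M.~Caponigro, and M.~Sigalotti. Controllability of the bilinear Schr\"odinger equation with several controls and application to a 3D molecule. arXiv:1204.6017, 2012.

\bibitem{BCS14} U.~Boscain, M.~Caponigro, and M.~Sigalotti. Multi-input Schr\"odinger equation: controllability, tracking, and application to the quantum angular momentum. \emph{J. Differential Equations}, 256, 2014. arXiv:1302.4173.

\bibitem{BCCweak} N.~Boussa\"id, M.~Caponigro, and T.~Chambrion. Weakly coupled systems in quantum control. \emph{IEEE Trans. Automat. Control}, 58, 2013.

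\bibitem{BCCenergy} N.~Boussa\"id, M.~Caponigro, and T.~Chambrion. Which notion of energy for bilinear quantum systems? arXiv:1302.0815, 2013.

\bibitem{Cha12} T.~Chambrion. Periodic excitations of bilinear quantum systems. \emph{Automatica}, 48, 2012.

\bibitem{Cha26} T.~Chambrion. Flux-based time bounds for harmonically degenerate quantum systems. arXiv:2610.26205, 2026.

\bibitem{CP} T.~Chambrion and E.~Pozzoli. Small-time bilinear control of Schr\"odinger equations with application to rotating linear molecules. \emph{Automatica}, 153, 2023.

\bibitem{Edmonds} A.~R. Edmonds. \emph{Angular Momentum in Quantum Mechanics}. Princeton University Press, 1957.

\bibitem{Haah} J.~Haah. Product decomposition of periodic functions in quantum signal processing. \emph{Quantum}, 3:190, 2019.

\bibitem{Hong} Q.-Q. Hong, D.~Dong, N.~E. Henriksen, F.~Nori, J.~He, and C.-C. Shu. Precise quantum control of molecular rotation toward a desired orientation. arXiv:2502.10196, 2025.

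\bibitem{Knill} E.~Knill. Approximation by quantum circuits. arXiv:quant-ph/9508006, 1995.

\bibitem{KLS} C.~P. Koch, M.~Lemeshko, and D.~Sugny. Quantum control of molecular rotation. \emph{Rev. Mod. Phys.}, 91:035005, 2019.

\bibitem{LK} J.-S. Li and N.~Khaneja. Control of inhomogeneous quantum ensembles. \emph{Phys. Rev. A}, 73:030302, 2006.

\bibitem{LYC} G.~H. Low, T.~J. Yoder, and I.~L. Chuang. Methodology of resonant equiangular composite quantum gates. \emph{Phys. Rev. X}, 6:041067, 2016.

\bibitem{MMLW} A.~Majumdar, J.~M. Martyn, Y.~Liu, and N.~Wiebe. Analytic approach to quantum control using quantum signal processing. arXiv:2606.26085, 2026.

\bibitem{Naz} F.~L. Nazarov. The Bang solution of the coefficient problem. \emph{St. Petersburg Math. J.}, 9, 1998.

\bibitem{NN} V.~Nersesyan and H.~Nersisyan. Global exact controllability in infinite time of Schr\"odinger equation. \emph{J. Math. Pures Appl.}, 97, 2012.

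\bibitem{Parada} H.~Parada. Small-time approximate controllability of bilinear Schr\"odinger equations on compact normal homogeneous spaces. arXiv:2610.29940, 2026.

\bibitem{SLR} J.~Pauly, P.~Le~Roux, D.~Nishimura, and A.~Macovski. Parameter relations for the Shinnar--Le Roux selective excitation pulse design algorithm. \emph{IEEE Trans. Med. Imaging}, 10, 1991.

\bibitem{Ros} G.~Rosenthal. Efficient quantum state synthesis with one query. In \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2024.

\end{thebibliography}

\end{document}
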